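# Superlinear but Subquadratic Leakage in Black-Box Convex Distributed Learning via Obfuscated Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In client-server learning, uploads can be hidden by secret sharing, but the models at which clients evaluate their losses remain visible. We ask how much these models must reveal when a convex Lipschitz objective in $D$ dimensions is minimized to accuracy $\epsilon$. We assume black-box access to the losses and a coordinator whose state is secret. Cutting-plane methods reveal $\tilde O(D^2)$ bits. We present a randomized algorithm that broadcasts only $\tilde O(D^{3/2})$ bits in total, with polylogarithmic dependence on $1/\epsilon$ and quasi-polynomially many evaluations. When $1/\epsilon$ is polynomial in $D$, polynomially many evaluations and $D^{3/2+\delta}$ bits suffice for any fixed $\delta>0$. Conversely, let $\epsilon\le 1/D$. On some distribution of smooth objectives, every algorithm with $q\le e^{D^{1/3}}/D$ evaluations reveals $\Omega(D^{7/5}\log(1/\epsilon)/\log^{1/5}(qD))$ bits, even to an observer who already knows the minimizer. The gap between the two exponents remains open.

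## I. Introduction

Predictive models are often trained on records that their owners will not hand over. Each of $C$ clients keeps a private loss $f_h$, and a group of servers helps them to

$$\text{find } x^*\in\arg\min f(x),\qquad f(x)=\sum_{h=1}^C f_h(x).$$

Gade and Vaidya [1] split each gradient among several servers, using perturbations that cancel, and still reach the optimum. In their Remark 1 they note that the overall cost $f$ is left exposed. They suggest, without proof, that every correct algorithm pays such a price.

This concern survives even perfect protection of the uploads. Clients must be told where to evaluate their losses, and a sequence of models describes the function that produced it. So how much must the models reveal?

A cutting-plane method publishes $\tilde O(D)$ models of $\tilde O(D)$ bits each. One might expect this to be necessary. A high-accuracy solver has to learn the shape of the level sets, which takes about $D^2$ numbers, and it places its queries according to that shape. We show that the shape can be used without being published. We also show that the leakage cannot be brought down to the size of the answer.

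**Related Work:** Uploads can be protected by obfuscation [1], secure aggregation [2] or general multi-party computation [3]. Xu, Xu and Yang [4] study an eavesdropper who, like ours, sees queries but not answers. Their aim is to hide the minimizer of a one-dimensional or separable function. Yang et al. [5] perturb broadcast models without loss of accuracy, using the structure of particular neural networks.

The bit complexity of convex optimization goes back to Tsitsiklis and Luo [6]. To our knowledge, the best published bounds for general convex losses at high accuracy are quadratic in $D$ [6], [7]. For certain bit-wise oracles, quadratically many *answer* bits are necessary [8]. Downlink lower bounds are known for non-convex problems with random sparsification [9]. None of these determines the information in the *queries*.

Our lower bound combines Nemirovski's chain [10], a variant of the wall of Bubeck et al. [11], and the hidden subspace and robustly independent queries of Marsden et al. [12] (see also [13]). Those works bound parallel depth or memory.

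Our algorithm also borrows several tools:

- reweighting of Gaussian samples [11], [14];
- acceleration with a ball oracle [15];
- the objective of Gaussian variational inference [16];
- extrapolation in the noise level [17];
- pairwise independent sampling [18];
- rounding to a randomly shifted grid in order to reuse randomness [19].

**Contributions:**

- *Algorithm:* We present VEIL, which broadcasts $\tilde O(D^{3/2})$ bits for any number of clients, at the cost of quasi-polynomially many evaluations. Its main ingredient is a way to integrate the smoothed objective against a secret Gaussian while publishing only polylogarithmically many of its samples.
- *Necessity of leakage:* At accuracy $1/D$, every black-box algorithm with quasi-polynomially many evaluations leaks $\tilde\Omega(D^{7/5})$ bits beyond the minimizer in the worst case.

## II. Problem Formulation

### A. System Architecture

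We model the servers as one *coordinator* with private state and exact real arithmetic. This idealizes $2\tau+1$ servers, at most $\tau$ of them curious, which can carry out any finite computation privately [3].

The coordinator broadcasts bits. These bits and a public random string determine a list of models. Every client evaluates its loss, and possibly a subgradient, at each listed model. Only the coordinator receives the sums. Each listed model counts as one *evaluation*.

### B. Learning Problem

**Problem 1.** *Let $D\ge2$ and $0<\epsilon\le1/2$. The function $f:\mathbb R^D\to\mathbb R$ is convex and 1-Lipschitz, and attains its minimum $f^*$ in the unit ball. Find $\hat x$ with $f(\hat x)\le f^*+\epsilon$.*

Other Lipschitz constants and radii reduce to these by scaling.

### C. Privacy Model

The adversary sees the list $X$ of all evaluated models. For a random objective with a unique minimizer $x^*$, the *leakage* is the conditional mutual information $I(f;X\mid x^*)$.

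An algorithm that broadcasts $b$ bits has leakage at most $b$ under every prior. The same bound holds given any other side information about the data, so it also covers a coalition of curious clients.

### D. Notation

We write $\Lambda=\ln(D/\epsilon)$, and $\tilde O$ hides powers of $\Lambda$. In the algorithm and its analysis, a quantity is *polynomial* if it is at most $(D/\epsilon)^{O(1)}$ with an absolute exponent. The vector $Z$ is standard Gaussian. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## III. Algorithm

### A. VEIL

**Algorithm Sketch:**

1. The coordinator privately optimizes over the mean and covariance of a Gaussian distribution of models.
2. It conveys a few samples of the current Gaussian to the clients. It describes them cheaply, as combinations of vectors that are already public.
3. The clients evaluate their losses near many affine combinations of these samples.
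4. The coordinator applies secret weights, of both signs, to recover the Gaussian averages it needs.

**Hidden optimizer:** Put $w=\epsilon/(4\sqrt D)$ and

$$\phi(x)=\mathbb E f(x+wZ)-f(0)+\tfrac{\epsilon}{4}\|x\|^2,\qquad \phi^*=\min\phi .$$

The state $(\bar x,B,\mu)$ consists of a vector, a matrix and a scalar. It starts at $(0,I/\epsilon,2/\epsilon)$. For a pair $p=(v,A)$ with $A$ symmetric, let $\|p\|^2=\|v\|^2+\|A\|_F^2$ and

$$F(p)=\mathbb E\,\phi\big(\bar x+B(v+AZ)\big),\qquad \Psi(p)=F(p)-\tfrac34\mu\ln\det A. \tag{1}$$

A *phase* approximately minimizes the convex function $\Psi$ over $\mathcal K=\{p: A\succeq I,\ \|p\|\le4R\}$, where $R=O(D\sqrt\Lambda)$. With the result $(v,A)$ it sets

$$(\bar x,B,\mu)\leftarrow(\bar x+Bv,\ BA/2,\ 3\mu/4). \tag{2}$$

Phases continue until $\mu\le\epsilon/(16D)$.

Each phase is divided into *blocks*, and each block into *rounds*. A block has an anchor $p_0\in\mathcal K$. A round has a center $p\in\mathcal K$ within $D^{1/4}$ of the anchor. During a round, the optimizer makes *requests* for values of $F$ within distance $1/50$ of the center. Appendices B and D specify these points.

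### B. Client and Coordinator

Let $S(A)=(A^2-I/4)^{1/2}$. The integers $k,t$, the finite set $\mathcal U\subset\mathbb R^k$ and the grid width $\zeta$ are fixed in the analysis. Every broadcast number is clipped to a polynomial range and rounded to $O(\Lambda)$ bits.

**Algorithm 1. VEIL: Client $h$**

1. Upload $f_h(0)$.
2. In each phase, download a pool $P\in\mathbb R^{D\times t}$.
3. In each block, download $Y_0\in\mathbb R^{D\times k}$.
4. In each round, download $U\in\mathbb R^{t\times k}$ and form $\hat Y=Y_0+PU$.
5. In that round, upload $f_h(\hat Yu+w\xi_u)$ for every $u\in\mathcal U$. The $\xi_u$ are fresh public standard Gaussian vectors.

**Algorithm 2. VEIL: Coordinator**

1. In each phase, draw secret standard Gaussian matrices $\Gamma\in\mathbb R^{D\times t}$ and $G\in\mathbb R^{D\times k}$. Broadcast $P=B\Gamma/2$.
2. In each block, with anchor $(v_0,A_0)$, broadcast $Y_0=(\bar x+Bv_0)\mathbf 1^T+BS(A_0)G$.
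3. In each round, with center $(v,A)$, form
$$E=2(v-v_0)\mathbf 1^T+2\big(S(A)-S(A_0)\big)G.$$
Broadcast the matrix $U$ given by Lemma 4.
4. For each request, compute the estimate of Lemma 5. Round it down to $\vartheta+\zeta\mathbb Z$, where $\vartheta\in[0,\zeta)$ is fresh and uniform. Pass the result to the hidden optimizer.
5. After the last phase, broadcast $\bar x$.

## IV. Main Results

The first result trades evaluations against broadcast bits through a parameter $\kappa$.

**Theorem 1 (Correctness and privacy).** *Let $16\le\kappa\le16D/\epsilon$. VEIL solves Problem 1 with probability at least $0.99$. It makes $\exp(O(\Lambda^2/\ln\kappa))$ evaluations, using function values only, and always broadcasts at most*

$$O\big(\kappa^4D^{3/2}\Lambda^{10}\big)\ \text{bits}.$$

Taking $\kappa=16$ gives $\tilde O(D^{3/2})$ bits. If $1/\epsilon\le D^{O(1)}$ and $\delta>0$ is fixed, taking $\kappa$ to be a small power of $D$ gives $O(D^{3/2+\delta})$ bits with $D^{O(1/\delta)}$ evaluations.

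The second result applies however the evaluated models are chosen or communicated.

**Theorem 2 (Necessity of leakage).** *There are absolute constants $c,D_0>0$ with the following property. Let $D\ge D_0$, $\epsilon\le1/D$ and $\ell=\ln(qD)\le D^{1/3}$. There is a distribution on instances of Problem 1, each with a unique minimizer and a $1/(2\epsilon)$-Lipschitz gradient, such that every randomized algorithm that makes at most $q$ value-and-gradient evaluations and succeeds with probability at least $2/3$ satisfies*

$$I(f;X\mid x^*)\ \ge\ c\,\frac{D^{7/5}\ln(1/\epsilon)}{\ell^{1/5}}.$$

Thus, at accuracy $1/D$ and with quasi-polynomially many evaluations, the least worst-case leakage lies between $\tilde\Omega(D^{7/5})$ and $\tilde O(D^{3/2})$.

## V. Analysis and Discussion

All proofs are in the Appendix.

### A. Convergence Analysis

**Search Lemma:** Let $\Psi$ be a function on a convex set $\mathcal K$. Given $y\in\mathcal K$, an *$(r,\zeta)$-oracle* returns a $\zeta$-approximate minimizer of $\Psi$ over $\{x\in\mathcal K:\|x-y\|\le r\}$, and the value at that point to within $\zeta$. We need a version of ball acceleration [15] that uses nothing else.

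**Lemma 1.** *Let $\mathcal K$ be compact and convex, with diameter at most $\varrho$, where $\varrho\ge r$. Let $\Psi$ be continuous and $\sigma$-strongly convex, with $\max\Psi-\min\Psi\le M$. If $\eta\le M/2$ and $\zeta\le\frac1{72}\min\{\eta r/\varrho,\ \sigma r^4/\varrho^2\}$, then $O((\varrho/r)^{2/3}\ln(M/\eta))$ oracle calls yield an $\eta$-approximate minimizer and its value to within $\eta$.*

**Phase Lemma:** Call a state *valid* if

- (i) $\mathbb E\phi(\bar x+2BZ)\le\phi^*+4\mu D$;
- (ii) $\phi(\bar x+Bz)\le\phi^*+9\mu D$ implies $\|z\|\le R$;
- (iii) the least singular value of $B$ is at least $(\epsilon\mu/2)^3$.

**Lemma 2.** *There are $R=O(D\sqrt\Lambda)$ and an inverse polynomial $\eta$ for which the following holds. The initial state is valid. If a state with $\epsilon/(16D)\le\mu\le2/\epsilon$ is valid and $(v,A)$ minimizes $\Psi$ over $\mathcal K$ to within $\eta$, then the updated state (2) is valid.*

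These two lemmas give the schedule of the hidden optimizer.

**Lemma 3.** *The hidden optimizer can be implemented deterministically with $O(\Lambda)$ phases, $O(D^{1/2}\Lambda^{7/3})$ blocks, $O(D^{2/3}\Lambda^{10/3})$ rounds and polynomially many requests, all counts being fixed in advance. There is an inverse polynomial $\zeta$ such that, if every request is answered to within $\zeta$, then $\|\bar x\|$ and $\|B\|$ stay polynomial and finally $f(\bar x)\le f^*+3\epsilon/4$.*

### B. Privacy Analysis

Publishing the covariance in (1) would cost about $D^2$ bits. Publishing even one fresh vector per round would cost about $D^{5/3}$. The next two lemmas avoid both costs.

**Pool Lemma:** The span of $t$ Gaussian vectors contains a noisy copy of any fixed vector of length at most about $\sqrt t$. Naming that copy takes $t$ numbers instead of $D$.

**Lemma 4.** *Let $t\ge100k$, let $E\in\mathbb R^{D\times k}$ be fixed, and let $\Gamma\in\mathbb R^{D\times t}$ be standard Gaussian. From $E$, $\Gamma$ and fresh coins one can compute $U\in\mathbb R^{t\times k}$ with orthonormal columns, and a standard Gaussian matrix $G'\in\mathbb R^{D\times k}$. If $\|E\|\le\sqrt t/2$, then $\Gamma U=E+G'$ with probability at least $1-2e^{-t/200}$.*

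**Recovery Lemma:** A plain average over $k$ samples has error of order $k^{-1/2}$. Averaging over their affine combinations suppresses the Hermite components of high degree, and signed weights cancel those of low degree.

**Lemma 5.** *Fix polynomial bounds on $\|a\|$, $\|N\|$ and $1/\eta$, where $a\in\mathbb R^D$ and $N$ is an invertible matrix. There are $k=O(\kappa^2\Lambda^2)$ and a set $\mathcal U\subset\mathbb R^k$ of size $\exp(O(\Lambda^2/\ln\kappa))$, neither depending on $a$ or $N$, with the following property.*

*Let $Y$ have $k$ independent $\mathcal N(a,NN^T)$ columns, and let $\|\hat Y-Y\|\le w$. Let the $\xi_u$ be independent standard Gaussian vectors, independent of $(Y,\hat Y)$. Fix $b,J$ with $\|b\|\le1/50$ and $\|J-I\|_F\le1/50$. From these data, $f(0)$ and the values $f(\hat Yu+w\xi_u)$, one can estimate $\mathbb E\phi(a+N(b+JZ))$ with root-mean-square error at most $\eta$.*

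**Lower bound:** Theorem 2 rests on a function that is small only near a secret subspace. To minimize it, an algorithm must evaluate about $D^{2/5}$ robustly independent points near that subspace. Each one reveals $\Omega(D\ln(1/\epsilon))$ bits about the subspace.

**Remark 1.** Theorem 1 bounds total information and is not a differential privacy guarantee. For $n$ independent records, it bounds the average leakage per record by $\tilde O(D^{3/2}/n)$ bits. With $D$ records of $D$ uniform bits each, this is a vanishing fraction of a record, while a quadratic bound says nothing.

**Remark 2.** Theorem 2 needs both a limit on evaluations and black-box access. Evaluating an exponentially large fixed grid leaks nothing. Neither does secret-sharing the entire datasets among the servers.

### C. Extensions and Future Work

We have not determined the optimal exponent, which lies in $[7/5,3/2]$. VEIL also makes far too many evaluations to be practical, and we do not analyze the coordinator's running time or a finite-precision implementation of it. It is open whether subquadratic leakage is possible with nearly linearly many gradient evaluations.

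## VI. Conclusion

In the black-box model, accurate convex learning with a moderate number of evaluations must reveal polynomially more than the learned model. This gives a precise form to the remark of Gade and Vaidya. With a private coordinator, however, it can reveal polynomially less than one $D\times D$ matrix.

## VII. Appendix

Symbols introduced in a subsection are local to it.

### A. Standard Facts

**(F1)** [20] A function $\psi$ that is square integrable for the Gaussian measure has an orthogonal decomposition $\sum_{d\ge0}\psi_d$ by Hermite degree, with $\psi_0=\mathbb E\psi$. If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $\mathbb E[\psi_d(Z')\mid Z]=\rho^d\psi_d(Z)$.

**(F2)** [21] A standard Gaussian $m\times n$ matrix with $m\le n$ has largest singular value at most $\sqrt n+\sqrt m+s$ and least singular value at least $\sqrt n-\sqrt m-s$. For a fixed matrix $M$, we have $\|MZ\|\le(1+s)\|M\|_F$. Each bound fails with probability at most $e^{-s^2/2}$.

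**(F3)** Let $v$ be uniform on the unit sphere of $\mathbb R^n$. For a fixed unit vector $e$, $\Pr(|\langle v,e\rangle|>s)\le2e^{-ns^2/2}$. The projection of $v$ on a fixed subspace of dimension at most $m$ has norm $O(\sqrt{m/n})$, except with probability $e^{-m}$.

The function $\phi$ is smooth, with $\frac\epsilon2I\preceq\nabla^2\phi\preceq(1/w+1)I$ and $\|\nabla\phi(x)\|\le1+\|x\|$. Smoothing raises $f$ by an amount between $0$ and $\epsilon/4$. Hence

$$f(x)-f^*+\tfrac\epsilon4\|x\|^2-\tfrac\epsilon2\ \le\ \phi(x)-\phi^*\ \le\ 2+\|x\|+\tfrac\epsilon4\|x\|^2. \tag{3}$$

### B. Proof of Search Lemma (Lemma 1)

*Proof.* Let $s=(r/\varrho)^{2/3}$, so that $r^2/s^2=s\varrho^2$. Let $x^*$ minimize $\Psi$, and obtain a first point $x$ from one oracle call. Suppose the gap $\Psi(x)-\Psi(x^*)$ is at most $\Delta$, where $\Delta\ge\eta$. It suffices to bring the gap down to $\Delta/2$ in $\lceil8/s\rceil$ steps.

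Start with $z=x$. In each step, call the oracle at $y=(1-s)x+sz$ to obtain $x^+$.

- If the reported value of $x^+$ is at least $s\Delta/4$ below that of $x$, replace $x$ by $x^+$.
- Otherwise, replace $z$ by the projection of $z+(x^+-y)/s$ on $\mathcal K$.

Since $3\zeta\le s\Delta/4$, the true value $\Psi(x)$ never increases. There are at most $5/s$ steps of the first kind.

Consider a step of the second kind while the gap exceeds $\Delta/2$. Let $x^\circ$ be the exact minimizer in the ball, and put $x'=(1-s)x+sx^*$. Then

$$\Psi(x^\circ)\ge\Psi(x)-s\Delta/4-3\zeta\ge\Psi(x)-s\Delta/2>\Psi(x').$$

So the segment from $x^\circ$ to $x'$ meets the ball only at $x^\circ$. This forces $\|x^\circ-y\|=r$ and $\langle x^\circ-y,x'-x^\circ\rangle\ge0$.

Put $d=(x^\circ-y)/s$. Since $x'-y=s(x^*-z)$, we get $\langle d,x^*-z\rangle\ge\|d\|^2=s\varrho^2$. Therefore

$$\|z+d-x^*\|^2\le\|z-x^*\|^2-s\varrho^2.$$

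By strong convexity, the actual step differs from $d$ by at most $\sqrt{2\zeta/\sigma}/s\le s\varrho/6$. This adds at most $s\varrho^2/2$ to the squared distance, and projection adds nothing. Hence there are at most $2/s$ such steps. The gap cannot stay above $\Delta/2$ for $\lceil8/s\rceil$ steps. □

### C. Proof of Phase Lemma (Lemma 2)

*Proof.* By (3), the initial state is valid whenever $R\ge9\sqrt D$.

Take a valid state and put $\nu=3\mu/4$. By (iii), $\Psi$ is strongly convex with inverse polynomial modulus. Let $p^*=(v,A)$ be its minimizer subject only to $A\succeq I$. The optimality conditions are

$$\nabla_vF=0,\qquad \nabla_AF=\nu A^{-1}+M,\qquad M\succeq0,\qquad\langle M,A-I\rangle=0.$$

*Value.* Let $x^\circ$ minimize $\phi$. The Gaussian $\frac12(\bar x+2BZ)+\frac12x^\circ$ corresponds to a pair $p'=(v',I)$. By (i), $F(p')\le\phi^*+2\mu D$. Convexity gives

$$F(p^*)\le F(p')+\langle\nu A^{-1}+M,A-I\rangle\le\phi^*+\tfrac{11}3\nu D. \tag{4}$$

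*Location.* By (i) and Jensen's inequality, $\phi(\bar x)\le\phi^*+4\mu D$. With (ii) and convexity along rays, this gives

$$\|z\|\le R\Big(1+\frac{\phi(\bar x+Bz)-\phi^*}{5\mu D}\Big)\quad\text{for all }z.$$

So $\mathbb E\|v+AZ\|\le2R$ by (4). By symmetry of $Z$, both $\|v\|$ and $\mathbb E\|AZ\|$ are at most $2R$. Hölder's inequality and $\mathbb E\|AZ\|^4\le3\|A\|_F^4$ give $\|A\|_F\le\sqrt3\,\mathbb E\|AZ\|$. Thus $\|p^*\|\le4R$, and $p^*$ also minimizes $\Psi$ over $\mathcal K$.

*Curvature.* Put $\varphi(z)=\phi(\bar x+B(v+Az))$, $H=\mathbb E\nabla^2\varphi(Z)$ and $H_0=A^{-1}HA^{-1}$. Gaussian integration by parts gives $\nabla_AF=(H_0A+AH_0)/2$.

The matrix $K=H_0-\nu A^{-2}$ therefore satisfies $KA+AK=2M\succeq0$. Testing this on the eigenvectors of $K$ shows that $K\succeq0$. Hence $H\succeq\nu I$.

Comparing $p^*$ with the pair $(0,2I)$ gives

$$\operatorname{tr}M-\nu D\le\langle\nabla_AF,2I-A\rangle\le F(0,2I)-F(p^*)\le4\mu D.$$

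Consequently $\operatorname{tr}H=\langle\nabla_AF,A\rangle=\nu D+\operatorname{tr}M\le8\nu D$.

*New level set.* Let $z\ne0$ satisfy $\varphi(z)\le\phi^*+9\nu D$. For $y\in\{0,z\}$ define

$$\beta_y=\varphi(y)-\varphi(Z)-\langle\nabla\varphi(Z),y-Z\rangle\ge0.$$

Since $\mathbb E\nabla\varphi(Z)=0$, we have $\mathbb E\beta_y=\varphi(y)-\mathbb E\varphi(Z)+\operatorname{tr}H$. So $\mathbb E(\beta_0+\beta_z)\le25\nu D$. With $g=\langle Z,z\rangle/\|z\|$, integration by parts gives

$$\nu\|z\|\le\frac{z^THz}{\|z\|}=\mathbb E[(\beta_0-\beta_z)g]\le\mathbb E[(\beta_0+\beta_z)|g|].$$

By (3) and (4), $\|\bar x+Bv\|$ and $\|BA\|$ are polynomial, with bounds that do not depend on $R$. So the $L^2$ norm of $\beta_0+\beta_z$ is at most a polynomial times $1+\|z\|$.

By Cauchy–Schwarz, for a suitable $1\le\lambda=O(\sqrt\Lambda)$ the event $|g|>\lambda$ contributes at most $\nu(1+\|z\|)/2$ to the last expectation. Its complement contributes at most $25\lambda\nu D$. Hence $\|z\|\le51\lambda D$. We fix $R=300\lambda D$.

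*Approximation.* Choose $\eta\le\nu/6$ so small that every $\eta$-approximate minimizer $\hat p=(\hat v,\hat A)$ lies within $1/6$ of $p^*$. The function $\ln\det$ is $\sqrt D$-Lipschitz on $\{A\succeq I\}$. So $F(\hat p)\le F(p^*)+\nu D/3$, and (4) gives (i) for the new state.

In the new state, the point $\bar x+B(v+Az)$ has coordinates $2\hat A^{-1}(v-\hat v+Az)$. Their norm is at most $2+4\|z\|$, which gives (ii).

Finally, the least singular value of $B$ falls by at most a factor of two, and $(3/4)^3<1/2$. This gives (iii). □

### D. Proof of Lemma 3

*Proof.* In a valid state, (i) and (3) make $\|\bar x\|$ and $\|B\|$ polynomial. So $F$ has a polynomially Lipschitz gradient. On $\mathcal K$, the gradient, oscillation and inverse convexity modulus of $\Psi$ are polynomial.

We build three layers. Each reaches any prescribed inverse polynomial accuracy, given a suitable inverse polynomial accuracy from the layer below.

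1. *A round implements an oracle of radius $1/100$*, on $\mathcal K$ or on a closed convex subset of it. Estimate $\nabla F$ by finite differences and run projected gradient descent in the ball. With gradient bound $L$ and gradient errors at most $e\le L$, the average of $n$ iterates has error at most $2L/\sqrt n+e$. So polynomially many requests suffice, all within $1/50$ of the center.
2. *A block implements an oracle of radius $D^{1/4}$ around its anchor.* Apply Lemma 1 to the intersection of that ball with $\mathcal K$. This takes $O(D^{1/6}\Lambda)$ rounds.
3. *A phase applies Lemma 1 to $\mathcal K$*, using blocks as oracle calls. This takes $O((R/D^{1/4})^{2/3}\Lambda)=O(D^{1/2}\Lambda^{4/3})$ blocks.

The iteration counts are set from the a priori bounds. By Lemma 2, validity persists through all $O(\Lambda)$ phases. At the end, (i) and Jensen's inequality give $\phi(\bar x)\le\phi^*+\epsilon/4$. Now apply (3). □

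### E. Proof of Pool Lemma (Lemma 4)

*Proof.* Let the columns of $O$ be an orthonormal basis of the column space of $E$. There are at most $k$ of them. Put $\Gamma_1=O^T\Gamma$, and draw a fresh standard Gaussian matrix $G_1$ of the same shape as $O^TE$. Define

$$U_1=\Gamma_1^{+}(O^TE+G_1),$$

where $\Gamma_1^+$ is the pseudoinverse. Using only $\Gamma_1$, choose $V\in\mathbb R^{t\times k}$ with orthonormal columns in $\ker\Gamma_1$.

If $\|U_1\|\le1$, put $U=U_1+V(I-U_1^TU_1)^{1/2}$. Otherwise put $U=V$. Since $V^TU_1=0$, in both cases $U^TU=I$. Define

$$G'=OG_1+(I-OO^T)\Gamma U.$$

The pair $(U,G_1)$ is independent of $(I-OO^T)\Gamma$. By rotation invariance, $G'$ is standard Gaussian. When $\|U_1\|\le1$ we have $\Gamma_1U=O^TE+G_1$, and hence $\Gamma U=E+G'$.

Apply (F2) with $s=\sqrt t/10$. Except with probability $2e^{-t/200}$, we have $\|\Gamma_1^+\|\le1/(0.8\sqrt t)$ and $\|G_1\|\le0.3\sqrt t$. Together with $\|E\|\le\sqrt t/2$, these imply $\|U_1\|\le1$. □

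### F. Proof of Recovery Lemma (Lemma 5)

*Proof.* Let $L$ be the density of $\mathcal N(b,JJ^T)$ with respect to $\mathcal N(0,I)$. Write the eigenvalues of $JJ^T$ as $1+\lambda_i$, so that $\sum\lambda_i^2\le1/400$. In the eigenbasis,

$$\mathbb E L(Z)^6=\prod_i(1+\lambda_i)^{-5/2}(1-5\lambda_i)^{-1/2}\exp\Big(\frac{15b_i^2}{1-5\lambda_i}\Big).$$

This is $O(1)$, because the terms linear in $\lambda_i$ cancel in the logarithm. We must estimate $\mathbb E\psi(Z)$, where $\psi(z)=L(z)\phi(a+Nz)$. The norm $\|\psi\|_2$ is polynomial.

*The weights.* Let $n=\lceil c_1\Lambda/\ln\kappa\rceil$ for a large constant $c_1$. Choose $\omega\in(0,1)$, with $1-\omega$ inverse polynomial, such that every admissible $N$ satisfies

$$2n(1-\omega)\|N\|^2/w^2\le1/(1000D). \tag{5}$$

Define

$$Q(s)=\prod_{j=1}^n\frac{s-\omega^j}{1-\omega^j}=\sum_{i=0}^nq_is^i,\qquad \Sigma=\sum_i|q_i|\le\Big(\frac2{1-\omega}\Big)^n.$$

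Then $Q(1)=1$, and $Q(\omega^d)=0$ for $1\le d\le n$. For $d>n$,

$$|Q(\omega^d)|=\prod_{j=1}^n\frac{\omega^j+\dots+\omega^{d-1}}{1+\dots+\omega^{j-1}}\le\prod_{j=1}^n\frac{d-j}j\le2^d. \tag{6}$$

Also $|Q(\omega^d)|\le\Sigma$ for all $d$.

*The combinations.* Let $K=\lceil\Sigma^2(D/\epsilon)^{c_2}\rceil$ for a large constant $c_2$. Then $\ln K=O(\Lambda^2/\ln\kappa)$.

By (F3) and a union bound, there is $k$ with $2\kappa\le k=O(\kappa^2\ln K)$ such that $\mathbf 1^\perp\subset\mathbb R^k$ contains $K$ unit vectors $e$ with pairwise inner products at most $1/(2\kappa)$ in absolute value. Let $\mathcal U$ consist of the vectors $u=\mathbf 1/k+\sqrt{1-1/k}\,e$. They satisfy

$$\textstyle\sum_iu_i=1,\qquad\|u\|=1,\qquad|\langle u,u'\rangle|\le1/\kappa\quad(u\ne u').$$

So the vectors $z_u=N^{-1}(Yu-a)$ are jointly Gaussian and standard, with cross-covariances $\langle u,u'\rangle I$.

*The estimator.* For any $x$, put $v=(x-\hat Yu)/w$ and

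$$\hat\phi_u(x)=\big(f(\hat Yu+w\xi_u)-f(0)\big)\,e^{\langle v,\xi_u\rangle-\|v\|^2/2}+\tfrac\epsilon4\|x\|^2.$$

Its mean over $\xi_u$ is $\phi(x)$. Draw independent private standard Gaussians $Z_u$, and set

$$z_{u,i}=\omega^iz_u+\sqrt{1-\omega^{2i}}\,Z_u,\qquad T_u=\sum_{i=0}^nq_i\,L(z_{u,i})\,\hat\phi_u(a+Nz_{u,i}).$$

The estimator is $T=K^{-1}\sum_uT_u$.

*Error of the conditional mean.* By (F1),

$$\mathbb E[T_u\mid Y,\hat Y]=\sum_dQ(\omega^d)\psi_d(z_u)=\mathbb E\psi+\sum_{d>n}Q(\omega^d)\psi_d(z_u).$$

Using (F1) again, then (6) and $\kappa\ge16$,

$$\mathbb E\big(\mathbb E[T\mid Y,\hat Y]-\mathbb E\psi\big)^2\le\sum_{d>n}Q(\omega^d)^2\Big(\kappa^{-d}+\frac1K\Big)\|\psi_d\|_2^2\le\Big(\kappa^{-n/2}+\frac{\Sigma^2}K\Big)\|\psi\|_2^2.$$

*Conditional variance.* At $x=a+Nz_{u,i}$ we have $\|v\|\le1+\|N\|\,\|z_{u,i}-z_u\|/w$. The vector $z_{u,i}-z_u$ is centered Gaussian with covariance $2(1-\omega^i)I\preceq2n(1-\omega)I$. By (5), the exponential factor in $\hat\phi_u$ has sixth moment $\mathbb Ee^{15\|v\|^2}=O(1)$.

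The other factors have polynomial sixth moments. By Hölder's inequality, $\mathbb ET_u^2$ is at most $\Sigma^2$ times a polynomial. Given $(Y,\hat Y)$, the $T_u$ are independent. So the mean conditional variance of $T$ is at most $\Sigma^2/K$ times a polynomial.

These polynomials do not depend on $c_1$ or $c_2$. Taking both constants large makes the mean-square error at most $\eta^2$. □

### G. Proof of Theorem 1

*Proof.* Take $\zeta$ from Lemma 3. Let $n$ be the total number of requests, which also bounds the number of rounds. Take $k$ and $\mathcal U$ from Lemma 5 with $\eta=\zeta/(200n)$. Put $t=\lceil c_3\sqrt D\,k\Lambda\rceil$ for a large constant $c_3$.

*Ideal run.* Define an ideal run that rounds the *true* value of every request, using the same shifts $\vartheta$. It succeeds by Lemma 3. Its states, anchors, centers and requests depend only on $f$ and the shifts. They are therefore independent of $\Gamma$, $G$ and all other coins.

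Fix a round of the ideal run, and perform the operations of Algorithms 1 and 2 with its parameters.

*The samples have the right law.* An $L$-Lipschitz scalar function acts on symmetric matrices as an $L$-Lipschitz map in Frobenius norm. Hence $\|S(A)-S(A_0)\|_F\le2D^{1/4}$. By (F2), $\|E\|=O(D^{1/4}\sqrt{k\Lambda})$ outside an event of any prescribed inverse polynomial probability. For large $c_3$ this is at most $\sqrt t/2$.

Apply Lemma 4 conditionally on $G$. The resulting $G'$ is standard Gaussian and independent of $G$. So the columns of

$$Y=(\bar x+Bv)\mathbf 1^T+B\big(S(A)G+G'/2\big)$$

are independent with law $\mathcal N(a,NN^T)$, where $a=\bar x+Bv$ and $N=BA$.

When $\Gamma U=E+G'$, the unrounded messages satisfy $Y_0+PU=Y$. With a suitable polynomial range and $O(\Lambda)$ bits per entry, we obtain $\|\hat Y-Y\|\le w$ except with probability $1/(200n)$. On the exceptional event, replace $\hat Y$ by $Y$ for the purpose of analysis.

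*The answers agree.* A request $(v',A')$ satisfies $F(v',A')=\mathbb E\phi(a+N(b+JZ))$, with $b=A^{-1}(v'-v)$ and $J=A^{-1}A'$. Since $A\succeq I$, Lemma 5 applies.

Two numbers at distance $e$ are rounded differently with probability at most $e/\zeta$ over the fresh shift. So the rounded estimate differs from the ideal answer with probability at most $\eta/\zeta=1/(200n)$.

By a union bound, with probability at least $0.99$ no round is exceptional and no answer differs. By induction on the requests, the real run then equals the ideal run. Rounding the final model costs at most $\epsilon/4$.

*Costs.* All counts and message lengths are fixed in advance. We have $k=O(\kappa^2\Lambda^2)$ and $t=O(\kappa^2\sqrt D\Lambda^3)$.

| Message | Number | Entries in each | Total bits |
|---|---|---|---|
| $P$ | $O(\Lambda)$ | $Dt$ | $O(\kappa^2D^{3/2}\Lambda^5)$ |
| $Y_0$ | $O(D^{1/2}\Lambda^{7/3})$ | $Dk$ | $O(\kappa^2D^{3/2}\Lambda^{16/3})$ |
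| $U$ | $O(D^{2/3}\Lambda^{10/3})$ | $tk$ | $O(\kappa^4D^{7/6}\Lambda^{28/3})$ |

The final model adds $O(D\Lambda)$ bits. Each round makes $|\mathcal U|$ evaluations. The stated bounds follow. □

### H. Proof of Theorem 2

*Proof.* For a small absolute constant $c_0$, set

$$m=\big\lfloor c_0(D^2/\ell)^{1/5}\big\rfloor,\quad\delta=6\sqrt{\ell/D},\quad\gamma=\frac1{3m^{3/2}},\quad r=3\delta m^2\gamma,\quad\theta=4\epsilon.$$

Let $\beta=O(\sqrt{m/D})$ be the projection bound of (F3) for ambient dimension at least $D/4$. Recall that $\ell\le D^{1/3}$ and $\epsilon\le1/D$. For small $c_0$ and large $D$,

$$m\delta^2<1,\quad\delta r\le\gamma/8,\quad\beta r\le\gamma/100,\quad\beta^2\le1/10,\quad\theta\le\min\{r,\gamma/6\}. \tag{7}$$

Also $\gamma\ge\epsilon^{3/5}/3$, and $m\to\infty$ as $D\to\infty$.

*Step 1: the instance.* Let $W$ be a uniformly random subspace of dimension $\lceil D/2\rceil$. Let $v_1,\dots,v_m$ be a uniformly random orthonormal family in $W$. Write $\Pi$ for the projection on $W$, and $Q_j$ for the projection on $\{v_1,\dots,v_j\}^\perp$. Put $T=\Pi/r+(I-\Pi)/\theta$. For $1\le j\le m$ define

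$$h_j(x)=\max\Big\{\langle u,Tx\rangle-\tfrac12\|u\|^2:\ \|u\|\le1,\ |\langle u,v_i\rangle|\le\delta\text{ for }i\le j\Big\},$$

$$g_j(x)=\max\Big\{h_j(x)-3,\ \max_{i\le j}\frac{-\langle v_i,x\rangle-i\gamma}{m\gamma}\Big\},$$

$$f^{(j)}(x)=\theta\min_p\big\{g_j(p)+\|x-p\|^2/\theta^2\big\}.$$

The objective is $f=f^{(m)}$, split as $f_h=f/C$.

The function $h_j$ is convex and differentiable, with gradient $Tu$ at the unique maximizer $u$. So $g_j$ is convex and $1/\theta$-Lipschitz. By standard properties of the Moreau envelope, $f^{(j)}$ is convex and 1-Lipschitz, has a $2/\theta$-Lipschitz gradient, and satisfies $f^{(j)}\ge\theta(g_j-1/4)$. The minimizing $p$, called the *proximal point* of $x$, lies within $\theta/2$ of $x$.

*Step 2: the minimizer.* Let $s$ solve

$$\frac\delta r\sum_{i=1}^m(s-i\gamma)-\frac{m\delta^2}2-3=-\frac s{m\gamma}.$$

Comparing the two sides at $2m\gamma$ and at $3m\gamma$ shows that $2m\gamma<s<3m\gamma$. Put $x^*=\sum_i(s-i\gamma)v_i$. Then $\|x^*\|\le1$.

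The maximizer in $h_m(x^*)$ is $\delta\sum_iv_i$, so $g_m(x^*)=-s/(m\gamma)<-2$. For every $x$,

$$h_m(x)\ge\frac\delta r\sum_i\langle v_i,x\rangle-\frac{m\delta^2}2,$$

and the inequality is strict if $Q_mx\ne0$, because $m\delta^2<1$.

Any $x$ with $g_m(x)\le g_m(x^*)$ has $\langle v_i,x\rangle\ge s-i\gamma$ for all $i$. The last display then forces $x=x^*$. So $x^*$ is the unique minimizer of $g_m$ and of $f$, and $f^*<-2\theta$.

*Step 3: later vectors are hidden.* Fix $j<m$ and write $\rho=\|Q_jTx\|$. Call $x$

- *$j$-generic* if $|\langle v_l,Tx\rangle|\le\delta\rho$ for all $l>j$;
- *$j$-advanced* if $\langle v_j,x\rangle\ge\gamma/2$ and $\rho\le4$.

Let $x$ be $j$-generic. For the maximizer $u$ in $h_j(x)$, the vector $Q_ju$ is a nonnegative multiple of $Q_jTx$. So $u$ is feasible for $h_m$, and $h_j$ and $h_m$ have the same value and gradient at $x$. Moreover,

$$h_m(x)-3\ge\rho-\tfrac72,\qquad|\langle v_l,x\rangle|\le\delta r\rho\le\gamma\rho/8\quad(l>j). \tag{8}$$

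This has two consequences.

(a) *A $j$-generic point is not $\epsilon$-optimal.* Indeed, (8) gives $g_m(x)\ge\max\{\rho-7/2,\,-1-\rho/8\}\ge-3/2$. Hence $f(x)-f^*>\theta/4=\epsilon$.

(b) *If the proximal point of a query under $g_j$ is $j$-generic and not $j$-advanced, then $f^{(j)}$ and $f$ give the same answer to that query.* Call the proximal point $x$, and suppose a linear piece $l>j$ attains the maximum in $g_m(x)$. Then (8) gives $\rho-7/2\le\rho/8$, so $\rho\le4$. Comparison with piece $j$ gives $\langle v_j,x\rangle\ge\gamma+\langle v_l,x\rangle\ge\gamma/2$. This makes $x$ $j$-advanced, a contradiction. So $g_j$ and $g_m$ have the same value and subdifferential at $x$. Hence $x$ is also the proximal point under $g_m$, and the answers agree.

*Step 4: the algorithm must make independent queries near $W$.* For each $j<m$, run the algorithm on $f^{(j)}$ with the same coins, allowing at most $q$ queries. That run depends only on $W$, $v_1,\dots,v_j$ and the coins.

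By (F3), except with probability $2m^2(q+1)e^{-D\delta^2/8}=o(1)$, the output and all proximal points of run $j$ are $j$-generic, for every $j<m$.

Let $y_j$ be the first query of run $j$ whose proximal point is $j$-advanced, or $0$ if there is none. Suppose genericity holds and the real run succeeds. If no such query existed, (b) would make the real run identical to run $j$, contradicting (a). So it exists, and by (b) it occurs in the real list $X$. Put $y_m=x^*$. For all $j\le m$, (7) gives

$$\langle v_j,y_j\rangle\ge\gamma/3,\qquad\|\Pi Q_jy_j\|\le5r,\qquad\operatorname{dist}(y_j,W)\le5\theta. \tag{9}$$

Let $E_j=Q_{j-1}\Pi\operatorname{span}(y_1,\dots,y_{j-1})$, where $Q_0=I$. This subspace is determined by $W$, $v_1,\dots,v_{j-1}$ and the coins. By (F3), except with probability $me^{-m}=o(1)$, the projection $e_j$ of $v_j$ on $E_j$ has norm at most $\beta$ for every $j$.

The vector $v_j-e_j$ has norm at most one and is orthogonal to $y_1,\dots,y_{j-1}$. By (7) and (9),

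$$\langle v_j-e_j,y_j\rangle\ge(1-\beta^2)\gamma/3-5r\beta\ge\gamma/4.$$

So $y_1,\dots,y_m$ span a parallelepiped of volume at least $(\gamma/4)^m$. Since $\|x^*\|\le1$, the following event $\mathcal E$ has probability at least $1/2$:

> The list $X$ contains $m-1$ points, each within $5\theta$ of $W$, whose projections on $(x^*)^\perp$ span a parallelepiped of volume at least $(\gamma/4)^m$.

*Step 5: this event requires information.* Given $x^*$, the subspace $W^\perp$ is uniform among subspaces of $(x^*)^\perp$ of dimension $d=\lfloor D/2\rfloor$. Realize it as the row space of a matrix $G$ whose $d$ rows are independent standard Gaussians in $(x^*)^\perp$. The row space is independent of $\|G\|$, and $\|G\|\le3\sqrt D$ with probability at least $1/2$.

Fix points $y_1,\dots,y_{m-1}$ whose projections on $(x^*)^\perp$ have Gram–Schmidt lengths $l_j$ with $\prod_jl_j\ge(\gamma/4)^m$. Given $Gy_1,\dots,Gy_{j-1}$, the vector $Gy_j$ is Gaussian with covariance $l_j^2I_d$. Bounding its density shows that $\|Gy_j\|\le15\theta\sqrt D$ has conditional probability at most $(c_4\theta/l_j)^d$, for an absolute constant $c_4$.

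Now take a union bound over the choices of points. For every fixed list $X$, the probability of $\mathcal E$ over $W$, given $x^*$, is at most

$$\pi=2q^m\Big[(c_4\theta)^{m-1}(4/\gamma)^m\Big]^d\le2q^m\epsilon^{md/5}\le\epsilon^{mD/20}$$

for large $D$. Here we used $\theta=4\epsilon$, $\gamma\ge\epsilon^{3/5}/3$ and $\ln q\le D^{1/3}$.

So $\mathcal E$ has probability at least $1/2$ under the true law, and at most $\pi$ when $W$ and $X$ are made independent given $x^*$. Data processing for relative entropy gives, in nats,

$$I(W;X\mid x^*)\ge\tfrac12\ln(1/\pi)-\ln2=\Omega\big(mD\ln(1/\epsilon)\big).$$

The list $X$ depends on $W$ only through $f$, so $I(f;X\mid x^*)$ is at least as large. Substituting the value of $m$ proves the theorem. □
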